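# Greedy Coordinate Descent for Sparse Strongly Convex Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Fan, Sun and Friedlander bounded the convergence rate of greedy coordinate descent in terms of the sparsity of the solution. Their setting is a coordinate-wise smooth, strongly convex loss with a 1-norm penalty or non-negativity constraints. The method starts at the origin and truncates sign changes at zero. We give a short, self-contained proof of their bound, with the same constants, for every iteration. It rests on one observation: unless a step erases a nonzero entry, the subgradient that certifies the proximal update is also a subgradient at the old point. Their working-set bounds and the guarantees for their modified selection rule follow by brief additional arguments.

## 1 Introduction

Greedy coordinate descent (GCD) updates the coordinate that most violates the optimality conditions. From the origin it creates at most one nonzero entry per iteration. When the solution is sparse, the early iterations therefore depend only on the curvature of low-dimensional subproblems.

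[Fang et al., 2020, Theorem 4] made this precise for strongly convex problems with a 1-norm penalty or non-negativity constraints. Their proof imports its one-step progress estimate from [Karimireddy et al., 2019]. That work starts from the explicit shrinkage formula, compares the update with a 1-norm model of the objective, and treats constraints separately. Fang et al. combine the estimate with a count of good steps and a Fenchel conjugate calculation.

We never compute the proximal update. Its optimality condition bounds the decrease from below and the optimality gap from above, both by multiples of the squared step length. Eliminating the step length gives the contraction. This simplifies the analysis in three ways.

- The main theorem (Theorem 1) takes three displayed estimates and an induction. The proof covers both regularizers at once. It needs no imported progress lemma, shrinkage formula, model problem or conjugate function.
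- The rate in terms of the working set (Corollary 2) follows from the same estimates. The original proof builds a reduced problem, couples two runs of the algorithm, and applies the convergence theorem of Karimireddy et al.
- The two bounds on the size of the working set (Theorem 3) share a one-paragraph proof.

The main theorem is proved in full in Appendices A and B. The later appendices contain only consequences and extensions.

## 2 Related work

**Greedy selection.** [Nutini et al., 2015] analyzed the greedy rule through strong convexity in the 1-norm. For composite problems, [Karimireddy et al., 2019] introduced the truncation at zero and the plan of showing that at least half of the steps contract the gap. We keep that plan. The use of curvature on sparse vectors in this analysis is due to [Fang et al., 2020]. [Mangold et al., 2023] extend it to a private algorithm, with an analysis for smooth objectives only.

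**Techniques.** Comparing both the decrease and a subgradient with the step length is a standard device; see [Attouch et al., 2013]. There the subgradient is taken at the new iterate, whereas the greedy rule needs one at the old iterate. The inclusion (4) below supplies it at no cost. Our count of unproductive steps is the drop-step count for away-step Frank–Wolfe [Lacoste-Julien and Jaggi, 2015]. The margin argument behind Theorem 3 is that of Fang et al., and is familiar from active-set identification [Sun et al., 2019].

## 3 Problem statement

Consider
$$
\min_{x\in\mathbb R^d}\ F(x):=f(x)+\sum_{i=1}^d g_i(x_i).
$$
The following assumptions hold throughout.

**Assumption 1.** The function $f$ is differentiable, and $f(x+he_i)\le f(x)+h\nabla_i f(x)+\frac L2h^2$ for all $x$, $h$ and $i$.

**Assumption 2.** The function $f$ is $\mu_2$-strongly convex in the 2-norm, with $\mu_2>0$.

**Assumption 3.** Each $g_i$ is either $\lambda_i|\cdot|$ with $\lambda_i\ge0$, or the indicator function of $[0,\infty)$.

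Let $x^*$ be the minimizer and let $\tau=\|x^*\|_0$ be its number of nonzero entries. We take $\tau\ge1$, since otherwise the algorithm starts and stays at $x^*$. Define the scores
$$
Q_i(x)=\min_{\xi\in\partial g_i(x_i)}|\nabla_i f(x)+\xi|,\qquad Q(x)=\max_{i\in[d]} Q_i(x).
$$

**Selection rule 1 (GS-s).** Choose any $i$ with $Q_i(x^t)=Q(x^t)$.

**Algorithm 1 (GCD).** Set $x^0=0$. For $t=0,1,\dots$:

1. Choose a coordinate $i$ by the selection rule.
2. Compute $z=\operatorname{prox}_{g_i/L}\big(x_i^t-\nabla_i f(x^t)/L\big)$.
3. Set $x_i^{t+1}=z$ if $x_i^tz\ge0$, and $x_i^{t+1}=0$ otherwise. Leave the other entries unchanged.

Write $\varepsilon_t=F(x^t)-F(x^*)$. The working sets are $W_t=\bigcup_{s\le t}\operatorname{supp}(x^s)$ and $W=\bigcup_tW_t$. Equivalently, $W$ is the set of coordinates selected at non-optimal iterates (see Appendix D).

For nonempty $S\subseteq[d]$, let $\mu_1(S)$ be the largest $\mu$ such that
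$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|_1^2
\quad\text{for all $x,y$ supported in $S$.} \tag{1}
$$
Put $\mu_1=\mu_1([d])$ and $\mu_1^{(k)}=\min_{1\le|S|\le k}\mu_1(S)$. Enlarging $S$ cannot increase $\mu_1(S)$. Together with Cauchy–Schwarz and Assumption 1, this gives
$$
\max\{\mu_1,\ \mu_2/|S|\}\le\mu_1(S)\le L. \tag{2}
$$
In particular, the products
$$
P_k=\prod_{j=0}^{k-1}\Big(1-\frac{\mu_1^{(\tau+j)}}{L}\Big),\qquad P_0=1,
$$
are non-negative and non-increasing in $k$.

## 4 Analysis

In this section, Algorithm 1 uses the GS-s rule.

### 4.1 Convergence rate

**Theorem 1** ([Fang et al., 2020, Theorem 4]). *Under Assumptions 1–3, for every $t\ge0$,*
$$
\varepsilon_t\le P_{\lceil t/2\rceil}\,\varepsilon_0
\le\prod_{j=0}^{\lceil t/2\rceil-1}\Big(1-\frac{\mu_2}{(\tau+j)L}\Big)\,\varepsilon_0 .
$$

The original proof is written for $t\le d-\tau$. We do not need this restriction.

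**Corollary 2** ([Fang et al., 2020, Theorem Sketch 2]). *Under Assumptions 1–3, for every $t\ge0$,*
$$
\varepsilon_t\le\Big(1-\frac{\mu_1(W)}L\Big)^{\lceil t/2\rceil}\varepsilon_0,
\qquad\text{where }\ \mu_1(W)\ge\max\{\mu_1,\ \mu_2/|W|\}.
$$

### 4.2 Size of the working set

**Assumption 4.** For all $x$ and $y$, $\|\nabla f(x)-\nabla f(y)\|_\infty\le L_\infty\|x-y\|_1$.

Let $l_i\le u_i$ be the endpoints of the interval $\partial g_i(0)$, allowing $l_i=-\infty$. Define
$$
\delta_i=\min\{-\nabla_if(x^*)-l_i,\ u_i+\nabla_if(x^*)\},\qquad
p_\delta(\alpha)=|\{i:\delta_i\ge\alpha\}|.
$$

**Theorem 3** ([Fang et al., 2020, Theorem 6 and Corollary 7]). *Under Assumptions 1–4, for every integer $k\ge0$,*
$$
|W|\le k+d-p_\delta(L_\infty R_k),\qquad
R_k:=\min\Big\{\sup_{t\ge k}\|x^t-x^*\|_1,\ \sqrt{2P_k\varepsilon_0/\mu_1}\Big\}.
$$

Keeping either term of $R_k$ and minimizing over $k$ gives the two original bounds.

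## 5 The modified selection rule

Fang et al. also study a rule that favors coordinates already in use. Fix $\Delta\in(0,1]$.

**Selection rule 2 ($\Delta$-GS-s).** If some $j\in W_t$ has $Q_j(x^t)>\sqrt\Delta\,Q(x^t)$, choose a coordinate of largest score in $W_t$. Otherwise use the GS-s rule.

They compare it with the *totally corrective* method, which starts from $A=\emptyset$. Each stage computes the minimizer $y$ of $F$ over vectors supported in $A$. If $y=x^*$, the method stops and returns $W^\sharp=A$. Otherwise it adds to $A$ a coordinate maximizing $Q_j(y)$.

**Theorem 4** (cf. [Fang et al., 2020, Theorems 9 and 10]). *Run Algorithm 1 with the $\Delta$-GS-s rule, under Assumptions 1–3.*

*(a) For every $t\ge0$,*
$$
\varepsilon_t\le\Big(1-\frac{\Delta\mu_1(W)}L\Big)^{\lceil t/2\rceil}\varepsilon_0,
\qquad\text{where }\ \mu_1(W)\ge\mu_1^{(|W|)}\ge\mu_2/|W|.
$$

*(b) Suppose also that Assumption 4 holds, and that each coordinate added by the totally corrective method is the unique maximizer of the score. Then $W=W^\sharp$ for all sufficiently small $\Delta$.*

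The original proof of (b) also relies on the absence of ties. It further assumes that $\delta_i>0$ whenever $x_i^*=0$, which is not needed here.

## 6 Conclusion

The sparse rate of GCD follows from the proximal optimality condition, an inclusion between subdifferentials, and a count of nonzero entries. Measuring progress by step length also shows that some steps discarded in the proof are productive. Under the same assumptions, this improves $\lceil t/2\rceil$ to $\lceil 2t/3\rceil$ in Theorem 1 (Appendix F).

# Appendix

## A Preliminaries

We use three facts, each immediate from the definitions.

First, at the iterate $x=x^t$, the proximal point $z$ is characterized by
$$
\xi:=-\nabla_if(x)-L(z-x_i)\in\partial g_i(z). \tag{3}
$$

Second, $\partial g_i$ is constant on each of the two open half-lines, and is everywhere contained in $\partial g_i(0)$. Hence
$$
\partial g_i(z)\subseteq\partial g_i(x_i)\qquad\text{if }x_i=0\text{ or }x_iz>0. \tag{4}
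$$

Third, add the subgradient inequalities of the $g_j$ to (1). For $x,y$ supported in $S$ and $v\in\partial F(x)=\nabla f(x)+\prod_j\partial g_j(x_j)$, this gives
$$
F(y)\ge F(x)+\langle v,y-x\rangle+\tfrac{\mu_1(S)}2\|y-x\|_1^2. \tag{5}
$$

## B Proof of Theorem 1

*Proof.* Consider step $t$, and write $x=x^t$ and $h=z-x_i$. By (3), $g_i(z)-g_i(x_i)\le\xi h$. Assumption 1 then gives
$$
F(x+he_i)-F(x)\le h\nabla_if(x)+\tfrac L2h^2+\xi h=-\tfrac L2h^2. \tag{6}
$$
The point $x^{t+1}$ lies between $x$ and $x+he_i$, so $\varepsilon_{t+1}\le\varepsilon_t$ by convexity.

Call the step a *drop* if it turns a nonzero entry into zero, and *regular* otherwise. In a regular step, $x^{t+1}=x+he_i$, and either $x_i=0$ or $x_iz>0$. By (4), $\xi\in\partial g_i(x_i)$, and so $Q_i(x)\le|\nabla_if(x)+\xi|=L|h|$. Since $i$ has the largest score, some $v\in\partial F(x)$ satisfies $\|v\|_\infty\le L|h|$.

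Put $S_t=\operatorname{supp}(x^t)\cup\operatorname{supp}(x^*)$, $\mu=\mu_1(S_t)$ and $r=\|x-x^*\|_1$. Apply (5) with $y=x^*$ and Hölder's inequality, maximize over $r$, and use (6):
$$
\varepsilon_t\ \le\ L|h|\,r-\frac\mu2r^2\ \le\ \frac{L^2h^2}{2\mu}\ \le\ \frac L\mu\,(\varepsilon_t-\varepsilon_{t+1}). \tag{7}
$$
Thus every regular step satisfies $\varepsilon_{t+1}\le(1-\mu_1(S_t)/L)\,\varepsilon_t$.

Let $k_t$ be the number of regular steps among the first $t$ steps. A regular step creates at most one nonzero entry and a drop removes one, so
$$
0\le\|x^t\|_0\le k_t-(t-k_t). \tag{8}
$$
This gives both $k_t\ge\lceil t/2\rceil$ and $|S_t|\le\tau+k_t$. A regular step therefore raises $k_t$ by one and multiplies the gap by at most $1-\mu_1^{(\tau+k_t)}/L$. A drop leaves $k_t$ unchanged and does not increase the gap. By induction,
$$
\varepsilon_t\le P_{k_t}\,\varepsilon_0\le P_{\lceil t/2\rceil}\,\varepsilon_0. \tag{9}
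$$
The second inequality of the theorem follows from (2). ∎

*Remark.* Drops include the steps that land exactly on zero without truncation. [Karimireddy et al., 2019] also set these steps aside, but the definition in the appendix of [Fang et al., 2020], read literally, counts them as good. They need not achieve the decrease $Q(x)^2/(2L)$. For example, take $f(x)=\frac12(x+1)^2$ with $L=1$ and the constraint $x\ge0$. The step from $a>0$ lands on zero and gains $a+a^2/2$, which is less than $Q(a)^2/2=(1+a)^2/2$.

## C Proof of Corollary 2

*Proof.* Applying (5) at $x^*$ with $v=0$ gives
$$
\tfrac{\mu_1}2\|x^t-x^*\|_1^2\le\varepsilon_t. \tag{10}
$$
Since $\mu_1^{(k)}\ge\mu_1>0$, Theorem 1 implies $x^t\to x^*$. Hence $\operatorname{supp}(x^*)\subseteq W$, and $S_t\subseteq W$ for all $t$. By (7), each of the $k_t\ge\lceil t/2\rceil$ regular steps multiplies the gap by at most $1-\mu_1(W)/L$. ∎

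## D Proof of Theorem 3

If the selected coordinate has $x_i^t=0$, then (3) shows that $z\ne0$ exactly when $-\nabla_if(x^t)\notin\partial g_i(0)$, that is, when $Q_i(x^t)>0$. Under either rule, the selected score vanishes only at $x^*$. This justifies the two descriptions of $W$ in Section 3.

*Proof.* List $W$ in order of entry and discard the first $k$ coordinates. Suppose that a remaining coordinate $i$ enters at step $t$. Entry steps are regular, so $t\ge k_t\ge k$. By (9) and (10), $\|x^t-x^*\|_1\le R_k$.

The interval $\partial g_i(0)$ contains every point within distance $\delta_i$ of $-\nabla_if(x^*)$, but it does not contain $-\nabla_if(x^t)$. Therefore
$$
\delta_i<|\nabla_if(x^t)-\nabla_if(x^*)|\le L_\infty R_k.
$$
Exactly $d-p_\delta(L_\infty R_k)$ coordinates have $\delta_i<L_\infty R_k$. ∎

## E Proof of Theorem 4

*Proof.* (a) Appendix B uses the selection rule only to bound $\|v\|_\infty$. Now $Q_i(x)\ge\sqrt\Delta\,Q(x)$, so that bound becomes $L|h|/\sqrt\Delta$. Inequality (7) becomes $\varepsilon_t\le\frac{L}{\Delta\mu}(\varepsilon_t-\varepsilon_{t+1})$, and (8) is unchanged. As in Appendix C, we obtain $x^t\to x^*$, then $\operatorname{supp}(x^*)\subseteq W$, and then the stated rate.

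(b) Take $\Delta$ small enough that $\eta:=\sqrt\Delta\,L_\infty/\mu_1<1$. Suppose that $i$ enters the working set at $x=x^t$. Put $A=W_t$ and $q=Q_i(x)=Q(x)>0$. Let $y$ minimize $F$ over vectors supported in $A$.

For $j\in A$, the rule gives $Q_j(x)\le\sqrt\Delta\,q$, and optimality gives $Q_j(y)=0$. Choose $v\in\partial F(x)$ and $w\in\partial F(y)$ that attain the scores in every coordinate. Adding (5) in both directions gives
$$
\mu_1\|x-y\|_1^2\le\langle v-w,x-y\rangle\le\sqrt\Delta\,q\,\|x-y\|_1 .
$$
For $j\notin A$ we have $x_j=y_j=0$, so $|Q_j(x)-Q_j(y)|\le L_\infty\|x-y\|_1\le\eta q$. Thus $Q_i(y)\ge(1-\eta)q>0$ and $Q(y)\le(1+\eta)q$. In particular,
$$
y\ne x^*\qquad\text{and}\qquad Q_i(y)\ge\frac{1-\eta}{1+\eta}\,Q(y).
$$

The totally corrective method has finitely many stages and no ties. For small $\Delta$, the last inequality therefore singles out its choice at every stage. By induction, coordinates enter $W$ in the totally corrective order. None enters after $W^\sharp$ is complete, because an entry requires $y\ne x^*$. So $W$ is the set $A$ of some stage. Since $\operatorname{supp}(x^*)\subseteq W$, that stage is the last one. ∎

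## F A refinement of Theorem 1

**Proposition 5.** *Under Assumptions 1–3, Algorithm 1 with the GS-s rule satisfies $\varepsilon_t\le P_{\lceil 2t/3\rceil}\,\varepsilon_0$ for every $t\ge0$.*

*Proof.* Call a drop at time $t$ a *reversal* if the previous selection of the same coordinate, at time $s$, started from zero. Step $s$ is then regular, and the two steps have the same length $a$.

By convexity, (6) implies $F(x+\theta he_i)\le F(x)-\frac L2(\theta h)^2$ for $\theta\in[0,1]$. Use this at time $t$, and the first two inequalities of (7) at time $s$:
$$
\varepsilon_t-\varepsilon_{t+1}\ge\frac L2a^2\ge\frac{\mu_1(S_s)}L\,\varepsilon_s\ge\frac{\mu_1(S_s)}L\,\varepsilon_t.
$$
Let $m_t$ count the regular steps and reversals among the first $t$ steps. Since $|S_s|\le\tau+k_s\le\tau+m_t$ for all $s\le t$, the induction in Appendix B gives $\varepsilon_t\le P_{m_t}\varepsilon_0$.

For any other drop, the two preceding selections of its coordinate both ended at nonzero values, so both were regular. These pairs are disjoint for different drops. Hence $m_t\ge2(t-m_t)$, that is, $m_t\ge\lceil 2t/3\rceil$. ∎
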